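\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator{\ddim}{ddim}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Floc}{\mathcal{F}^{\mathrm{loc}}_n}
\newcommand{\Fall}{\mathcal{F}_n}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The effective dimension of Fr\'echet random forests\\
with predictors in a doubling metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet random forests accept inputs from any metric space, because a node is split by sending each point to the nearer of two representatives. The choice of the representatives is left to the user. In this paper, we determine what the best choice can achieve in the worst case, for bounded real outputs, a Lipschitz regression function and a compact input space of doubling dimension $d$ (defined by packings). If the representatives belong to the node being split, as in the original method, the best rate is $n^{-\Theta(2^{-d})}$. If they may be any points of the input space, it is $n^{-(4/\ln 2+o(1))/d^2}$ as $d\to\infty$. Splits along balls attain $n^{-2/(d+2)}$. Each lower bound is proved on one fixed compact set of square integrable curves, without noise. It holds simultaneously for all averages of any number of trees of the given kind with at most $n$ leaves, however the splits are selected. The first bound applies in particular to extremely randomized Fr\'echet random forests, for every tuning. The upper bounds are attained by single trees.
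\end{abstract}

\section{Introduction}

Random forests \citep{breiman} average the predictions of many trees, and each tree cuts the input space by thresholding coordinates. Curves, images and shapes often come with a natural distance but without useful coordinates. For such inputs, \citet{capitaine} proposed Fr\'echet trees and forests. A node is split by choosing two of its elements, called representatives, and grouping the points according to the nearer one. The representatives are produced by a split function, which the user supplies. The consistency results of that paper concern regressograms on $\mathbb{R}^p$ and purely random trees on $[0,1]$. They leave open what accuracy is possible for inputs in a metric space, and how much a good split function can help. The natural benchmark is the rate $n^{-2/(d+2)}$, which local averaging attains for a Lipschitz regression function on a space of doubling dimension $d$.

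For Euclidean inputs, several trees come close to this benchmark. \citet{dasgupta} showed that random projection trees halve the diameter of their cells in $O(d\log d)$ levels, and \citet{kpotufe} derived the regression rate $n^{-2/(2+O(d\log d))}$, up to logarithms. \citet{verma} obtained diameter bounds for PCA and $2$-means trees in terms of a local covariance dimension. These methods rely on the linear structure of the ambient space. On the negative side, \citet{dasgupta} gave a subset of $\mathbb{R}^p$ of doubling dimension $O(\log p)$ on which $k$-d trees need $p$ levels to halve the diameter. \citet{bettinger} showed that centered and uniform random trees lack the shape regularity that they link to optimal pointwise rates. In both cases the cuts are parallel to fixed axes, which do not follow the data.

In general metric spaces, the two-representative split goes back to the search trees of \citet{kalantari} and \citet{uhlmann}. \citet{haghiri17} bounded the height of such trees with random representatives, under an expansion condition on all possible cells. \citet{haghiri18} built forests from them, and proved consistency of an idealized version on a cube with a density bounded above and below. They pointed out an exponential dependence on the dimension in their diameter analysis. \citet{karbasi11,karbasi12} bounded, from below and above, the number of distance comparisons needed to locate a target in terms of a doubling constant. Such lower bounds concern the depth of a tree. They do not settle the statistical question, where the constraint is the number of leaves: a tree grown on $n$ observations may have depth $n-1$.

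We show that the two-representative split itself limits the rate, whatever the split function. Write the best worst-case rate as $n^{-2/(D+2)}$ and call $D$ the effective dimension. For bounded real outputs, Lipschitz regression functions and averages of trees with at most $n$ leaves, our results are the last two lines of Table~\ref{tab}. We are not aware of earlier lower bounds on regression rates that cover every choice of representatives.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Allowed splits & Effective dimension\\
\midrule
Inside or outside a ball & at most $d$ (standard)\\
Nearer of two points of the input space & $\frac{\ln 2}{2}\,d^2+O(d^{3/2})$ (Theorem~\ref{T2})\\
Nearer of two points of the node & between $2^{d-4}-2$ and $2^d-1$ (Theorem~\ref{T1})\\
\bottomrule
\end{tabular}
\caption{Effective dimension over the class $\mathcal{P}_d$ of Section~\ref{sec:problem}.}
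\label{tab}
\end{table}

The examples consist, at every scale, of $N=2^d$ almost equidistant clusters. To find the cluster of a point, a tree must compare representatives from many wrong clusters. The answers carry no useful information, but each uncertain answer multiplies the number of leaves. We perturb the distances so that this cost cannot be avoided. With representatives in the node, a number of bits of order $N$ is spent at each scale. With unrestricted representatives, the cost falls to about $\frac12\ln^2N$ nats, the entropy of the record times of a random permutation.

We first recall Fr\'echet trees and forests in Section~\ref{sec:trees}, and describe two ways of building trees in Section~\ref{sec:building}. Section~\ref{sec:theory} contains the main theorems and their consequence for extremely randomized forests. Their scope is discussed in Section~\ref{sec:discussion}, and their proofs are given in the appendices.

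\section{Fr\'echet trees and forests}
\label{sec:trees}

\subsection{Splitting rule}

We consider one input variable, with values in a compact metric space $(\X,\rho)$. A \emph{tree} is a finite rooted binary tree in which each internal node carries an ordered pair $(c,c')$ of distinct points of $\X$. A point $x$ at this node moves to the child of $c$ if $\rho(x,c)\le\rho(x,c')$, and to the child of $c'$ otherwise. The \emph{cell} $A_z$ of a node $z$ is the set of points that reach $z$.

\begin{definition}[Local tree]
A tree is local if, at every internal node $z$, both representatives belong to $A_z$.
\end{definition}

The splitting rule of \citet[Section~2.2]{capitaine} produces local trees. We do not require the representatives to be observations.

\subsection{Prediction and aggregation}

The output space is $[-1,1]$, where the Fr\'echet mean is the arithmetic mean. A \emph{tree predictor} is a function $\X\to[-1,1]$ that is constant on the cell of each leaf of a tree. A \emph{forest} is an average of finitely many tree predictors. We denote by $\Fall$ the set of forests whose trees have at most $n$ leaves each, and by $\Floc$ the subset in which all trees are local. The bound on the leaves holds automatically when each leaf contains one of $n$ observations. The number of trees is not restricted.

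\section{Two tree building procedures}
\label{sec:building}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be an i.i.d.\ sample and let $m=\lfloor n/2\rfloor$. Both procedures build the tree from $X_1,\ldots,X_m$, which we call the \emph{building points}. These receive independent uniform marks, used to order them and to break ties. Each leaf is given a point of $\X$ as its \emph{center}. The prediction in a leaf is the mean output of the other $n-m$ observations that fall in it, or $0$ if there are none. The parameters are two integers $N\ge2$ and $L\ge0$.

\subsection{Farthest point trees}

The center of the root is the building point with the smallest mark. A node with center $c$ is split by $(c,c')$, where $c'$ is the building point of its cell farthest from $c$. The two children have centers $c$ and $c'$. Splitting stops at depth $(N-1)L$, or when all building points of the cell equal $c$.

This tree is local. The construction is not new: it combines the inherited representatives of \citet{noltemeier} with the farthest point rule of \citet{gonzalez}, and is close to the greedy tree of \citet{chubet}.

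\subsection{Random scan trees}

For $\ell\ge1$ and $c\in\X$, go through the building points within distance $2^{1-\ell}$ of $c$ in the order of their marks. Keep each point that is more than $2^{-\ell}$ away from all those already kept. Call the resulting net $\mathcal{N}_\ell(c)$. Under our assumptions it will have at most $N$ points. Draw independent uniform permutations $\sigma_1,\ldots,\sigma_L$ of $\{1,\ldots,N\}$, and use $\sigma_\ell$ to put each net of level $\ell$ in uniformly random order.

Let $c_0$ be the building point with the smallest mark. For $\ell=1,\ldots,L$, a point $x$ scans $\mathcal{N}_\ell(c_{\ell-1})$ as follows. The first element is the current candidate. For $j\ge2$, we split by the pair formed by the candidate and the $j$-th element. The latter becomes the candidate if it is strictly nearer to $x$, and such a change has \emph{cost} $\ln j$. The last candidate is $c_\ell$, and the center of the final leaf is $c_L$. However, a path is cut as soon as its total cost exceeds $\tau L$, where $\tau>0$ is a further parameter. A leaf created by a cut has center $c_0$. This tree is in general not local.

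\section{Theory}
\label{sec:theory}

\subsection{Problem}
\label{sec:problem}

The risk of a predictor $\phi$ is $R(\phi)=\E(Y-\phi(X))^2$. It is minimized by $\phi^*(x)=\E[Y\mid X=x]$, and
\[
R(\phi)-R(\phi^*)=\int(\phi-\phi^*)^2\,d\mu ,
\]
where $\mu$ is the law of $X$. All balls below are closed.

\begin{definition}[Packing constant]
The packing constant $\kappa(\X)$ is the largest size, over all $r>0$, of a subset of a ball of radius $r$ whose points are pairwise more than $r/2$ apart.
\end{definition}

Recall that $2^{\ddim(\X)}$ is the least number of balls of half the radius that suffices to cover any ball. A maximal separated set is a cover, and a ball of radius $r/4$ contains at most one point of such a set. Hence
\[
\ddim(\X)\le\log_2\kappa(\X)\le2\ddim(\X).
\]

For an integer $d\ge1$, let $\mathcal{P}_d$ be the class of problems, each consisting of a space and a law for $(X,Y)$, with the following properties:
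\begin{enumerate}
\item[\textbf{P1.}] $\X$ is compact, has diameter at most $1$, and satisfies $\kappa(\X)\le2^d$;
\item[\textbf{P2.}] $|Y|\le1$ and $\phi^*$ is $1$-Lipschitz.
\end{enumerate}
From now on $N=2^d$.

\subsection{Regressograms}

We use a standard bound for partitioning estimators \citep[see][Chapter~4]{gyorfi}.

\begin{lemma}
\label{lem:reg}
Assume \textbf{P2}. Fix a partition with at most $K$ cells, each with a center, and let $c(x)$ be the center of the cell of $x$. Let $T_n$ be the regressogram computed from at least $m$ independent observations, with value $0$ on empty cells. Then
\[
\E R(T_n)-R(\phi^*)\le\E\rho^2(X,c(X))+\frac{2K}{m+1}.
\]
\end{lemma}

\begin{proof}
The excess risk is the sum of the squared $L^2(\mu)$ distances from $\phi^*$ to its cell averages and from these averages to $T_n$. The first is at most $\E(\phi^*(X)-\phi^*(c(X)))^2$. On a cell $A$ containing $n_A$ observations, the conditional mean squared error of $T_n$ is at most $1/\max(n_A,1)\le2/(n_A+1)$. Finally, $\mu(A)\,\E[1/(n_A+1)]\le1/(m+1)$.
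\end{proof}

This gives the first line of Table~\ref{tab}. Indeed, $\X$ is covered by $N^L$ balls of radius $2^{-L}$. Removing them one at a time yields a tree of ball splits with excess risk at most $4^{-L}+2N^L/(m+1)$, which is of order $n^{-2/(d+2)}$ for a suitable $L$.

\subsection{Rates of Fr\'echet random forests}

Our first result concerns the original splitting rule.

\begin{theorem}
\label{T1}
Let $d\ge4$.
\begin{enumerate}
\item[(i)] There are a problem in $\mathcal{P}_d$, with $\X\subset L^2[0,1]$ and $Y=\phi^*(X)$, and a constant $c_d>0$ such that, for every $n\ge1$,
\[
\inf_{F\in\Floc}R(F)-R(\phi^*)\ge c_d\,n^{-32/2^d}.
\]
\item[(ii)] For every problem in $\mathcal{P}_d$ and every $n\ge2$, the farthest point tree $T_n$ with $L=\lfloor(\log_2n)/(N+1)\rfloor$ belongs to $\Floc$ and satisfies
\[
\E R(T_n)-R(\phi^*)\le10\,n^{-2/(2^d+1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
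See Appendices~\ref{app:common} and~\ref{app:T1}.
\end{proof}

Allowing representatives outside the node improves the exponent considerably, but does not restore the benchmark.

\begin{theorem}
\label{T2}
There are absolute constants $C$ and $d_0$ such that the following holds for $d\ge d_0$, with
\[
\alpha_d^{\pm}=\frac{4}{d^2\ln2}\Big(1\pm\frac{C}{\sqrt d}\Big).
\]
\begin{enumerate}
\item[(i)] There are a problem in $\mathcal{P}_d$, with $\X\subset L^2[0,1]$ and $Y=\phi^*(X)$, and a constant $c_d>0$ such that, for every $n\ge1$,
\[
\inf_{F\in\Fall}R(F)-R(\phi^*)\ge c_d\,n^{-\alpha_d^+}.
\]
\item[(ii)] For $n\ge N$, a random scan tree $T_n\in\Fall$, with parameters depending only on $n$ and $d$, satisfies
\[
\E R(T_n)-R(\phi^*)\le C_d\,n^{-\alpha_d^-}
\]
for every problem in $\mathcal{P}_d$, where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:common} and~\ref{app:T2}.
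\end{proof}

The two lower bounds are deterministic approximation bounds. They remain valid if the splits and the leaf values are chosen with full knowledge of $\mu$ and $\phi^*$.

\subsection{Extremely randomized Fr\'echet random forests}

The split function that \citet[Section~3.3]{capitaine} propose for arbitrary input spaces draws \texttt{ntry} pairs of distinct observed inputs in the node. It keeps the pair that most reduces the variance of the output.

\begin{corollary}
For $d\ge4$, on the problem of Theorem~\ref{T1}(i), every extremely randomized Fr\'echet random forest built from $n$ observations has excess risk at least $c_d\,n^{-32/2^d}$. This holds for every sample, every value of \texttt{ntry}, every number of trees and every stopping or pruning rule.
\end{corollary}

\begin{proof}
The trees are local. Each representative goes to its own child, so every leaf contains an observation and there are at most $n$ leaves. The leaf means lie in $[-1,1]$ and the trees are averaged. The forest therefore belongs to $\Floc$.
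\end{proof}

\section{Discussion}
\label{sec:discussion}

Over doubling input spaces, no split function makes Fr\'echet random forests competitive with local averaging in the worst case. Theorem~\ref{T1} separates the two rates as soon as $d\ge8$. Supervised splitting and the aggregation of many trees can improve the worst-case exponent of one unsupervised tree only by a bounded factor. Larger gains require a larger family of splits, such as representatives outside the node or thresholds on the distance to one representative.

The results have three limitations. First, the representatives must belong to the input space. Our examples are not convex, and the theorems do not cover centroids computed in the surrounding space $L^2[0,1]$. They do cover medoids, and Theorem~\ref{T2} covers Fr\'echet means computed in $\X$. Second, trees are aggregated by their mean, as in \citet{capitaine}. Nonlinear ways of combining trees are not covered. Third, the examples rely on near ties between distances, and the constants $c_d$ are not optimized. They rule out guarantees based on the doubling dimension alone, but say nothing about regular designs such as a density on a cube.

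The exponent in Theorem~\ref{T1} is determined only up to a constant factor. Finding the exact constant remains open.

\appendix

\section{A common construction for the lower bounds}
\label{app:common}

We first build finite spaces in which ties between distances are broken in a prescribed way. We then reduce both lower bounds to a correlation bound on these spaces, and reduce that bound to a statement about one scale. Throughout, $N=2^d\ge16$.

\subsection{Spaces of words}

Let $\Sigma$ be an alphabet with $N$ letters and let $W=\Sigma^M$. We write $x\wedge y$ for the length of the longest common prefix of two words, and $W_w$ for the set of words of $W$ that begin with $w$. Hierarchies of this kind are the usual hard instances for comparison search \citep{karbasi11}. What matters here is the perturbation $f$.

\begin{lemma}
\label{lem:real}
Let $f:W\times W\to\mathbb{R}$ be symmetric and vanish on the diagonal. Then $W$ can be placed on a Euclidean sphere with center $0$ and radius at most $1$, in such a way that:
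\begin{enumerate}
\item[(a)] $\rho(x,c)<\rho(x,c')$ if $x\wedge c>x\wedge c'$, and also if $x\wedge c=x\wedge c'$ and $f(x,c)<f(x,c')$;
\item[(b)] $\rho(x,y)\ge2^{-(x\wedge y)-1}$ for $x\ne y$;
\item[(c)] $\kappa(W)\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix
\[
G(x,y)=\tfrac12\big(1-4^{-(x\wedge y)}\big)=\tfrac32\sum_{j=1}^M4^{-j}\,\mathbf{1}\{x\wedge y\ge j\}
\]
is positive definite, since each term is positive semidefinite and the last is a multiple of the identity. For small $\delta>0$, the matrix $G-\delta f/2$ is thus a Gram matrix. Its vectors have a common norm smaller than $1$, and
\[
\rho^2(x,y)=4^{-(x\wedge y)}-4^{-M}+\delta f(x,y).
\]
At $\delta=0$, inequality (b) is strict and
\begin{equation}
\label{eq:half}
\rho(x,y)<\tfrac12\rho(x',y')\qquad\text{whenever }x\wedge y>x'\wedge y'.
\end{equation}
These finitely many strict inequalities persist for small $\delta$, which gives (a) and (b).

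For (c), let $S$ be a subset of the ball of center $x$ and radius $r$ whose points are pairwise more than $r/2$ apart. Let $y\in S$ minimize $j=x\wedge y$. All words of $S$ share their first $j$ letters. By \eqref{eq:half}, two words that share $j+1$ letters are at distance less than $\rho(x,y)/2\le r/2$. Hence $|S|\le N$.
\end{proof}

\subsection{From correlation to risk}

Let $1\le L<M$. Assign the sign $+1$ to half of the letters and $-1$ to the others, and let $g(x)$ be the sign of the $(L+1)$-th letter of $x$. Write $\E_W$ for the uniform average on $W$.

\begin{lemma}
\label{lem:glue}
Let $0<\beta\le1$ and $0<\gamma<1/2$, and put $D^*=\beta^{-1}\log_2\frac1{2\gamma}$. Suppose that for every $L\ge1$ there is a space $W$ as in Lemma~\ref{lem:real}, with $M>L$, such that for all $K$ every tree predictor $T$ on $W$ with $K$ leaves satisfies
\begin{equation}
\label{eq:corr}
\E_W[Tg]\le3K^\beta\gamma^L .
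\end{equation}
Then there is a problem in $\mathcal{P}_d$, with $\X\subset L^2[0,1]$ and $Y=\phi^*(X)$, having the following property. For every $\alpha>2/D^*$ there is $c>0$ such that $R(F)-R(\phi^*)\ge c\,n^{-\alpha}$ for all $n$ and all $F\in\Fall$. If \eqref{eq:corr} is assumed only for local trees, the conclusion holds for $\Floc$.
\end{lemma}

\begin{proof}
\emph{The space.} Place the spaces $W^{(L)}$ in mutually orthogonal subspaces of $L^2[0,1]$, all orthogonal to a unit vector $e$. Put $t_L=1/(2L)$ and $s_L=1/(40L^2)$, and define the blocks
\[
\X_L=t_Le+s_LW^{(L)},\qquad\X_\infty=\{0\},
\]
with $t_\infty=s_\infty=0$. Their union $\X$ is compact. For $L\ne L'$, the gap $\Delta=|t_L-t_{L'}|$ is at least $10\max(s_L,s_{L'})$. Both blocks therefore have diameter at most $\Delta/5$. Since each $W^{(L)}$ lies on a sphere, all distances between $\X_L$ and $\X_{L'}$ are equal, and their common value lies in $[\Delta,2\Delta]$. In particular $\X$ has diameter at most $1$.

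Consider a subset of a ball of radius $r$ whose points are pairwise more than $r/2$ apart. If the ball lies in one block, the subset has at most $N$ points. Otherwise every block that meets the ball has diameter at most $r/5$, and contains at most one of the points. The $e$-coordinates of the points are then more than $r/4$ apart in an interval of length $2r$, so there are at most $8$ of them. This proves \textbf{P1}.

\emph{The law.} Give $\X_L$ the mass $p_L=1/(L(L+1))$, spread uniformly. Set $\phi^*=\varepsilon_Lg$ on $\X_L$, where $\varepsilon_L=s_L2^{-L-2}$, and $\phi^*(0)=0$. By (b), two points of $\X_L$ with different signs are at distance at least $2\varepsilon_L$. Between two blocks, $\phi^*$ varies by at most $\Delta/5$. This proves \textbf{P2}.

\emph{The bound.} A split with a representative outside $\X_L$ sends all of $\X_L$ to the same child. Contracting these splits turns a tree on $\X$ into a tree on $\X_L$ with no more leaves. Its cells are the traces of the original cells, so it is local if the original tree is. By \eqref{eq:corr} and linearity, the average of $Fg$ on $\X_L$ is at most $3n^\beta\gamma^L$ for every forest $F$ in the class considered.

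Choose $D'$ with $2/\alpha<D'<D^*$, and let $L=\lceil(\log_2n)/D'\rceil$. For large $n$,
\[
3n^\beta\gamma^L\le3\cdot2^{-L}\,2^{-\beta(D^*-D')L}\le\varepsilon_L/2 .
\]
The average of $(\phi^*-F)g$ on $\X_L$ is then at least $\varepsilon_L/2$. By the Cauchy--Schwarz inequality, the excess risk is at least $p_L\varepsilon_L^2/4$. This is of order $L^{-6}n^{-2/D'}$, and so exceeds $n^{-\alpha}$ for large $n$. The classes of forests increase with $n$, so a constant $c$ takes care of the remaining values of $n$.
\end{proof}

\subsection{Reduction to one scale}
\label{app:scale}

Fix a tree predictor $T$ on $W$ with $K$ leaves. Let $K(z)$ be the number of leaves of the subtree rooted at $z$. We set $K(z)=0$ when a node $z$ defined below does not exist.

A \emph{preference} is a total order $\succ$ on $W$. For a word $w$ of length at most $M$, the \emph{$(w,\succ)$-path} starts at the root. At each node it accepts the representative that has the longer common prefix with $w$, or the preferred one in case of equality. It \emph{rejects} the other representative and moves to the child of the accepted one.

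In both examples $f(x,\cdot)$ will be injective. Write $c\succ_xc'$ if $f(x,c)<f(x,c')$. By Lemma~\ref{lem:real}(a), the point $x$ follows the $(x,\succ_x)$-path.

For $a\in\Sigma^L$ and $0\le\ell\le L$, let $v_\ell$ be the first node of the $(a,\succ)$-path whose two representatives both begin with $a_1\cdots a_\ell$. For a sign $\epsilon$, put $\Psi(a,\epsilon,\succ)=1$ if $v_L$ exists. Otherwise let $\Psi(a,\epsilon,\succ)$ be $\epsilon$ times the value of $T$ at the leaf of the path. If $a(x)$ denotes the first $L$ letters of $x$, then $x$ follows the $(a(x),\succ_x)$-path until $v_L$ is reached. Therefore
\begin{equation}
\label{eq:psi}
T(x)g(x)\le\Psi\big(a(x),g(x),\succ_x\big).
\end{equation}
We shall compare the right-hand side with an \emph{ideal model}, in which $a$, $\epsilon$ and $\succ$ are independent, and $a$ and $\epsilon$ are uniform. The law of $\succ$ depends on the example. In the ideal model, $\E\Psi=\Pb(v_L\text{ exists})$.

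Fix $1\le\ell\le L$, a word $w\in\Sigma^{\ell-1}$ and a node $v$ such that the event
\[
\mathcal{E}=\{a_1\cdots a_{\ell-1}=w,\ v_{\ell-1}=v\}
\]
has positive probability. Call a node \emph{inner} if both its representatives lie in $W_w$. By the \emph{letter} of an element of $W_w$ we mean its $\ell$-th letter. At a node that is not inner, every word beginning with $w$ makes the same choice as $w$. Hence $v$ is inner, none of its strict ancestors is inner, and
\begin{equation}
\label{eq:event}
\mathcal{E}=\{a_1\cdots a_{\ell-1}=w\}\cap\{\text{the $(w,\succ)$-path reaches }v\}.
\end{equation}
A letter is \emph{rejected} when the $(w,\succ)$-path rejects, at an inner node, a representative with that letter. Let $y_0=v$. For $r\ge1$, let $y_r$ be the node that this path reaches just after rejecting its $r$-th distinct letter.

\begin{lemma}
\label{lem:descent}
Let $\beta>0$. Suppose that numbers $B_0,\ldots,B_{N-1}$ satisfy, in the ideal model and for all such $\ell$, $w$ and $v$,
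\begin{equation}
\label{eq:onescale}
\E\big[K(y_r)^\beta\mid\mathcal{E}\big]\le B_r\,K(v)^\beta,\qquad0\le r<N.
\end{equation}
Then $\E\Psi\le K^\beta\gamma^L$ in the ideal model, where $\gamma=\frac1N\sum_{r=0}^{N-1}B_r$.
\end{lemma}

\begin{proof}
On $\mathcal{E}$, the $(a,\succ)$-path and the $(w,\succ)$-path agree up to the first node at which the latter rejects the letter $a_\ell$. Indeed, at an earlier inner node, either neither representative has letter $a_\ell$, or only the accepted one does. In both cases the two paths make the same choice, and the node is not $v_\ell$.

It follows that $v_\ell$ does not exist if $a_\ell$ is never rejected. If $a_\ell$ is the $(r+1)$-th distinct rejected letter, then $v_\ell$ can only lie in the subtree rooted at $y_r$, so $K(v_\ell)\le K(y_r)$. By \eqref{eq:event}, $a_\ell$ is uniform and independent of $\succ$ given $\mathcal{E}$. Thus $\E[K(v_\ell)^\beta\mid\mathcal{E}]\le\gamma K(v)^\beta$. Since $v_\ell$ exists only if $v_{\ell-1}$ does, summing over $w$ and $v$ gives $\E K(v_\ell)^\beta\le\gamma\,\E K(v_{\ell-1})^\beta$. Finally, $\Pb(v_L\text{ exists})\le\E K(v_L)^\beta\le\gamma^LK^\beta$.
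\end{proof}

\section{Proof of Theorem~\ref{T1}}
\label{app:T1}

\subsection{Lower bound}

Take $\beta=16/N\le1$ and $B_r=2^{-\beta r/2}$. Then
\[
\gamma=\frac1N\sum_{r=0}^{N-1}B_r\le\frac1N\Big(1+\frac{2}{\beta\ln2}\Big)\le\frac1{16}+\frac1{8\ln2}<\frac14 ,
\]
so $D^*>N/16$ and $32/N>2/D^*$. By Lemma~\ref{lem:glue}, it suffices to prove \eqref{eq:corr} for local trees. Fix $L$ and let $k=\lceil\gamma^{-L/\beta}\rceil$. The bound is trivial for $K>k$, so we assume $K\le k$.

\paragraph{The perturbation.}
Let $\Sigma=\mathbb{F}_2^d$ and $M=(k+1)(L+1)$. Cut a word into $k+1$ segments of $L+1$ letters, $x=(b_0,\ldots,b_k)$, and define its \emph{key}
\[
u(x)=(b_0+b_1+\cdots+b_k,\ b_1,\ldots,b_k)\in\mathbb{F}_2^{dM}.
\]
The map $x\mapsto u(x)$ is a bijection. We perturb by the XOR metric of \citet{kademlia}, applied to the keys:
\[
f(x,y)=\sum_{j=1}^{dM}2^{-j}\,\mathbf{1}\{u_j(x)\ne u_j(y)\}.
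\]
For $c\ne c'$, let $j(c,c')$ be the first coordinate at which their keys differ. Then $c\succ_xc'$ exactly when $u(x)$ agrees with $u(c)$ at coordinate $j(c,c')$. In the ideal model, we define $\succ$ by the same rule from a uniform key $u$.

The tree has fewer than $k$ internal nodes, so $\Psi$ depends on the key through fewer than $k$ fixed coordinates. These coordinates miss one of the $k+1$ segments of the key. For uniform $x$, any $k$ segments of $u(x)$ are jointly uniform and independent of $b_0$. Since $b_0$ determines $a(x)$ and $g(x)$, the right-hand side of \eqref{eq:psi} has the same mean as in the ideal model. By Lemma~\ref{lem:descent}, it remains to check \eqref{eq:onescale}.

\paragraph{One scale.}
Fix $\ell$, $w$ and $v$ as in Section~\ref{app:scale}. For a node $z$, let $C_z$ be the set of keys for which the $(w,\succ)$-path reaches $z$. Each choice of this path is either forced or given by one coordinate of the key. Hence a nonempty $C_z$ is a subcube. If $z$ is internal, this subcube is either passed whole to one child or cut in two halves. In the second case we call $z$ \emph{branching}.

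Let $C_z\ne\emptyset$, and let $i$ be a letter carried by no representative of an inner branching node strictly above $z$. We claim that
\begin{equation}
\label{eq:regular}
x\in A_z\cap W_{wi}\quad\Longrightarrow\quad u(x)\in C_z .
\end{equation}
To see this, follow the branch from the root to $z$. At a node that is not branching, the subcube does not change. A branching node on this branch is either not inner, or has no representative with letter $i$. In both cases $x$ makes the same choice there as the $(w,\succ_x)$-path. Thus $u(x)$ stays in the subcube, which proves \eqref{eq:regular}.

Now let $z$ be an inner node of the $(w,\succ)$-path that is not branching. Let $c$ be the accepted representative and $c'$ the rejected one. All keys of $C_z$ agree with $u(c)$ at coordinate $j(c,c')$, so $u(c')\notin C_z$. But $c'\in A_z$, because the tree is local. By \eqref{eq:regular}, the letter of $c'$ has already appeared at an inner branching node.

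Consequently, every rejected letter appears at an inner branching node no later than its rejection. A node carries at most two letters. The path therefore crosses at least $r/2$ branching nodes on its way from $v$ to $y_r$.

Let $h(z)$ be the number of branching nodes crossed between $v$ and $z$. Given $\mathcal{E}$, the key is uniform on $C_v$, so a branching node leads to each of its children $z_1,z_2$ with conditional probability $1/2$. By concavity,
\[
\tfrac12\big(K(z_1)^\beta+K(z_2)^\beta\big)\le2^{-\beta}K(z)^\beta .
\]
At the other nodes $h$ is unchanged and $K(\cdot)$ decreases. Hence $2^{\beta h(z)}K(z)^\beta$ is a nonnegative supermartingale along the path. Stopping it at $y_r$ gives \eqref{eq:onescale} with $B_r=2^{-\beta r/2}$. This proves part (i).

\subsection{Upper bound}

In a farthest point tree, a point of a cell is at least as near to the center of the cell as to any earlier representative on the branch. Suppose that all building points of some cell lie within distance $r$ of its center $c$. We claim that, $N-1$ levels lower, they all lie within $r/2$ of their centers.

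Suppose that a building point $x$ does not. Then $x$ was more than $r/2$ away from the current center at each of these $N-1$ splits. So was the new representative, since it was the farthest building point. Each new representative is thus more than $r/2$ away from all earlier ones, and so is $x$. Together with $c$, they form $N+1$ points of a ball of radius $r$ that are pairwise more than $r/2$ apart. This contradicts \textbf{P1}.

All building points therefore end within $2^{-L}$ of the centers of their leaves. The tree has at most $K=2^{(N-1)L}\le n$ leaves, and each representative is the center of a leaf.

Now add a test point $X$, with its own mark, to the building points. By exchangeability, it is selected as a center with probability at most $K/(m+1)$. If it is not selected, the tree is unchanged and $\rho(X,c(X))\le2^{-L}$. Lemma~\ref{lem:reg} gives
\[
\E R(T_n)-R(\phi^*)\le4^{-L}+\frac{3K}{m+1}\le4\,n^{-2/(N+1)}+6\,n^{-2/(N+1)} .
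\]
This proves part (ii). \qed

\section{Proof of Theorem~\ref{T2}}
\label{app:T2}

Put $\Lambda=\ln N$ and $\beta=\Lambda^{-3/2}$, and assume $\Lambda\ge4$. We use the elementary estimate
\[
H_i:=\sum_{j=2}^i\frac{\ln j}{j}=\tfrac12\ln^2i+O(1),\qquad i\ge1.
\]
All implied constants are absolute.

\subsection{Comparisons in a random order}

The next lemma says that an element which has never lost a comparison cannot be too unlikely to win the next one.

\begin{lemma}
\label{lem:upset}
Order a finite set uniformly at random. Condition on a consistent list of outcomes of pairwise comparisons, in which exactly $i$ distinct elements have lost. If $c$ has never lost, then $c$ beats any other given element $c'$ with conditional probability at least $1/(i+2)$.
\end{lemma}

\begin{proof}
Generate the order from independent uniform scores $\xi_y\in[0,1]$, the larger score winning. Let $S$ consist of $c'$ and the elements that have lost, so that $c\notin S$ and $|S|\le i+1$. Put $t=\max_{y\in S}\xi_y$ and $\theta=(\xi_y/t)_{y\in S}$. Then $t$ and $\theta$ are independent, and $\E(1-t)=1/(|S|+1)$.

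Let $\mathcal{H}$ be the conditioning event. Its constraints within $S$ involve only $\theta$; let $I(\theta)$ be their indicator. For $y\notin S$, the constraints on $\xi_y$ reduce to $\xi_y>t\lambda_y(\theta)$, with $0\le\lambda_y(\theta)\le1$. Therefore
\[
\pi(t,\theta):=\Pb(\mathcal{H}\mid t,\theta)=I(\theta)\prod_{y\notin S}\big(1-t\lambda_y(\theta)\big)
\]
is nonincreasing in $t$. Requiring also $\xi_c>t$ replaces the factor of $c$, which is at most $1$, by $1-t$. Two nonincreasing functions of $t$ are nonnegatively correlated, so
\[
\Pb(\mathcal{H},\ \xi_c>t)\ge\E\big[(1-t)\,\pi(t,\theta)\big]\ge\E(1-t)\,\Pb(\mathcal{H})\ge\frac{\Pb(\mathcal{H})}{i+2}.
\]
On the event $\xi_c>t$, the element $c$ beats $c'$.
\end{proof}

\subsection{Lower bound}

Let $s=1/(1-\beta)$ and $b(p)=(p^s+(1-p)^s)^{1/s}\le1$. By H\"older's inequality,
\begin{equation}
\label{eq:holder}
p\,q^\beta+(1-p)(1-q)^\beta\le b(p),\qquad0\le p,q\le1.
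\end{equation}
Define the nonincreasing sequence $B_r=\prod_{j=2}^{r+1}b(1/j)$, with $B_0=1$, and let $\gamma=\frac1N\sum_{r<N}B_r$. In the ideal model, we take $\succ$ to be a uniformly random order on $W$.

\paragraph{One scale.}
We check \eqref{eq:onescale}. Condition on $\mathcal{E}$ and on the restriction of $\succ$ to $W\setminus W_w$. This fixes the choices of the $(w,\succ)$-path at all nodes that are not inner, and leaves the order on $W_w$ uniform. Let $i(z)$ be the number of distinct elements rejected at inner nodes before the path reaches $z$. We claim that
\[
\Phi(z)=K(z)^\beta/B_{i(z)}
\]
is a supermartingale along the path.

This is clear at a node that is not inner, and at a node whose representatives have both been rejected before, because $i(\cdot)$ does not change there. Consider an inner node with representatives $c$ and $c'$, where $c$ has not been rejected. Put $p_0=1/(i(z)+2)$, so that $B_{i(z)+1}=b(p_0)B_{i(z)}$. Let $p$ be the conditional probability that $c$ is accepted, and let $qK(z)$ be the number of leaves under the child of $c$. The expected ratio of the next value of $\Phi$ to the current one is
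\[
\frac{p\,q^\beta+(1-p)(1-q)^\beta}{b(p_0)}
\qquad\text{or}\qquad
p\,q^\beta+\frac{(1-p)(1-q)^\beta}{b(p_0)} ,
\]
the first if $c'$ has not been rejected before and the second if it has. By Lemma~\ref{lem:upset}, $p\in[p_0,1-p_0]$ in the first case and $p\in[p_0,1]$ in the second. Both expressions are affine in $p$. By \eqref{eq:holder} and $b(1-p_0)=b(p_0)\le1$, they are at most $1$ at the ends of these intervals. This proves the claim.

We have $i(v)=0$ and $i(y_r)\ge r$, so stopping at $y_r$ gives \eqref{eq:onescale}. By Lemma~\ref{lem:descent}, $\E\Psi\le K^\beta\gamma^L$ in the ideal model.

\paragraph{The perturbation.}
Fix $L$, and let $k=\lceil\gamma^{-L/\beta}\rceil$ and $\eta=\gamma^L$. Again only $K\le k$ needs to be considered. Draw the values $f(x,y)$ independently and uniformly in $(0,1)$, one for each unordered pair of distinct words. They are almost surely all different.

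Fix a prefix $w\in\Sigma^{L+1}$ and a set $S\subset W$ with $|S|\le2k$. Put $Q=|W_w|=N^{M-L-1}$. The restrictions to $S$ of the orders $\succ_x$, for $x\in W_w\setminus S$, are independent and uniform. By Hoeffding's inequality, the frequency of a given order differs from $1/|S|!$ by more than $\eta/(2k)!$ with probability at most
\[
2\exp\Big(-2(Q-2k)\,\eta^2/((2k)!)^2\Big).
\]
The number of choices of $w$, $S$ and the order is polynomial in $Q$. For large $M$ we can therefore fix $f$ so that none of these deviations occurs, and so that $2k/Q\le\eta/2$. Then, for all $w$ and $S$ and for $x$ uniform in $W_w$, the law of $\succ_x$ on $S$ is within total variation $\eta$ of the uniform law.

Take for $S$ the set of representatives of the tree. The function $\Psi$ depends on $\succ$ only through its restriction to $S$, and $|\Psi|\le1$. By \eqref{eq:psi},
\[
\E_W[Tg]\le K^\beta\gamma^L+2\eta\le3K^\beta\gamma^L ,
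\]
which is \eqref{eq:corr}.

\paragraph{The exponent.}
Let $2\le j\le N$ and $p=1/j$. We use $(1-p)^s\le1-p$, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and the relations $(s-1)/s=\beta$ and $s-1\le2\beta$. They give
\[
\ln b(p)\le\frac{p^s-p}{s}\le-\beta'\,\frac{\ln j}{j},\qquad\text{where }\beta'=\beta(1-\beta\Lambda).
\]
Thus $B_{i-1}\le e^{-\beta'H_i}$ for $1\le i\le N$. Moreover $H_i\ge\frac12\Lambda^2-\Lambda\ln(N/i)-O(1)$, while $\beta'\Lambda\le1/2$ and $\beta'\Lambda^2=\sqrt\Lambda-1$. Therefore
\[
\gamma\le O(1)\,e^{-\sqrt\Lambda/2}\,\frac1N\sum_{i=1}^N\sqrt{N/i}=O\big(e^{-\sqrt\Lambda/2}\big).
\]
For large $d$ we get $\gamma<1/2$ and
\[
D^*\ge\frac{\Lambda^{3/2}}{\ln2}\Big(\frac{\sqrt\Lambda}{2}-O(1)\Big)=\frac{\ln2}{2}\,d^2-O(d^{3/2}).
\]
Hence $\alpha_d^+>2/D^*$ for suitable $C$ and $d_0$, and Lemma~\ref{lem:glue} proves part (i).

\subsection{Upper bound}

Take $\tau=N^\beta H_N+(\ln4)/\beta=\frac12\Lambda^2+O(\Lambda^{3/2})$. By \textbf{P1}, each net has at most $N$ points.

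\paragraph{Number of leaves.}
At the $j$-th element of a scan, give weight $1/j$ to a change of candidate and weight $1-1/j$ to the other outcome. The weight of a leaf is the product of the weights along its path, and these weights sum to $1$. A path has cost at most $\tau L+\Lambda$, and $\prod_{j=2}^N(1-1/j)=1/N$. Each leaf therefore has weight at least $e^{-\tau L}N^{-L-1}$. The number of leaves is at most
\[
K=N\,2^{DL},\qquad\text{where } D=d+\frac{\tau}{\ln2}=\frac{\ln2}{2}\,d^2+O(d^{3/2}).
\]

\paragraph{Probability of a cut.}
Fix $x$ and the building points, and run the $L$ scans without cutting. Given $\sigma_1,\ldots,\sigma_{\ell-1}$, the net scanned at level $\ell$ is fixed and its order is uniform. Rank its elements by distance to $x$, breaking ties by marks. A change at the $j$-th element requires that element to rank first among the first $j$. These record events are independent and have probabilities $1/j$ \citep{renyi}. Since $j^\beta-1\le\beta N^\beta\ln j$, the total cost satisfies
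\[
\E\,e^{\beta\,\mathrm{cost}}\le\prod_{j=2}^N\Big(1+\frac{j^\beta-1}{j}\Big)^{L}\le\exp\big(\beta N^\beta H_NL\big).
\]
By Markov's inequality, the path of $x$ is cut with probability at most $4^{-L}$.

\paragraph{Risk.}
If $x$ is a building point whose path is not cut, then $\rho(x,c_\ell)\le2^{-\ell}$ for all $\ell$, by induction and the maximality of the nets. The point $c_0$ and the nets that can be reached from it contain at most $1+N+\cdots+N^L\le2N^L$ building points.

Add a test point $X$, with its own mark, to the building points. By exchangeability, it is one of these selected points with probability at most $2N^L/(m+1)$. Otherwise the nets and the tree are unchanged. Lemma~\ref{lem:reg} gives
\[
\E R(T_n)-R(\phi^*)\le2\cdot4^{-L}+\frac{2N^L+2K}{m+1}.
\]
With $L=\lfloor\log_2(n/N)/(D+2)\rfloor$ we have $N^L\le K\le n$, and the right-hand side is at most $C_d\,n^{-2/(D+2)}$. Finally $2/(D+2)\ge\alpha_d^-$ for suitable $C$ and $d_0$. This proves part (ii). \qed

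\end{document}
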